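# Optimal Dimension for Uniform Convergence of Convex Expectation Constraints without a Lipschitz Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex expectation constraints on a compact convex subset of $\mathbb R^n$ that are estimated from one stored sample. Basu and Nandy analyze their MCSA algorithm under a pointwise second moment bound on the stochastic subgradients, together with a square-integrable Lipschitz envelope. We show that the envelope can be dropped on all domains exactly when $n\le4$. In these dimensions the pointwise bound, with finite variance at one point, implies the uniform central limit theorem. On the unit ball of $\mathbb R^5$ the uniform law of large numbers can fail, and for $[0,1]$-valued constraints convergence can be arbitrarily slow. With $p\ge2$ moments, the exact condition is $n<2p+1$.

The same threshold governs Euclidean MCSA with $N$ steps and a stored sample of size proportional to $N$. For $n\le4$, it has error $O(1/\sqrt N)$ with any prescribed probability below one. For $n\ge5$, any tuning constants and all large $N$, it stays a constant away from optimality on some one-constraint problem, with probability at least $1/3$. A truncated constraint estimator restores the rate in every fixed dimension.

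## 1 Introduction

We consider the problem

$$
\min_{x\in\mathcal X}\ f(x):=\mathbb E F(x,\xi_0)\quad\text{subject to}\quad g_j(x):=\mathbb E G_j(x,\xi_j)\le0,\quad j=1,\dots,m, \tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and $F,G_j$ are convex in $x$.

The two standard approaches to (1) use different assumptions. Stochastic approximation [7, 9] bounds a moment of the stochastic subgradient at each fixed point. Sample average approximation needs accuracy at all points simultaneously, and usually bounds a moment of the Lipschitz constant of the whole sampled function [13]. The difference is whether the supremum over $x$ lies outside or inside the expectation.

The multiple cooperative stochastic approximation (MCSA) algorithm of Basu and Nandy [3], which extends the method of Lan and Zhou [7], combines the two approaches. It moves along fresh subgradients but tests feasibility on a stored sample of size $L$. Its analysis makes both assumptions. The second is used to show that the constraint functions form a Donsker class, so that the stored sample has uniform error $O(1/\sqrt L)$ [3, Lemma 5]. We ask whether convexity makes the second assumption redundant.

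The uniform results that we know of do not settle this question. Oliveira and Thompson [10] weaken the Lipschitz envelope to a square-integrable Hölder envelope. Kolmogorov's continuity criterion derives a Hölder envelope from pointwise $p$-th moments when $p>n$, which for $p=2$ covers only $n=1$. The classical convexity arguments [11] control compact subsets of an open domain and do not reach the boundary. Liu and Tong [8] remove the envelope from excess risk bounds over a deterministic feasible set, but do not prove uniform convergence.

The negative results that we know of are also of a different kind. Feldman [6] shows that uniform convergence of Lipschitz convex functions needs a sample size growing with the dimension. Tian and Royset [14] show that uniform laws can fail for subdifferentials. In both settings the function values converge uniformly in each fixed dimension.

We determine the exact threshold. Assuming only pointwise $p$-th moments of the subgradients, $p\ge2$, and finite variance at one point, we prove that

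$$
\text{the uniform central limit theorem is guaranteed on all compact convex }\mathcal X\subset\mathbb R^n\iff p>\frac{n-1}{2}.
$$

Thus convexity lowers Kolmogorov's exponent from $n$ to $(n-1)/2$. At and below the critical exponent, even the uniform law of large numbers can fail. For $p=2$ we also show that Euclidean MCSA itself fails in dimension five, on an instance adapted to its horizon and tuning constants.

Section 2 states the algorithm and the assumptions. Section 3 proves the positive results, and Section 4 gives the matching counterexamples. Section 5 discusses their scope. The lemmas are proved in Section 6.

## 2 Multiple Cooperative Stochastic Approximation (MCSA)

Norms are Euclidean. The set $\mathcal X$ has diameter $D>0$, and $x_1\in\mathcal X$ is the starting point. Each random function $G$ comes with a measurable subgradient $G'$ such that

$$G(y,\xi)\ge G(x,\xi)+\langle G'(x,\xi),y-x\rangle\qquad\text{for all }x,y\in\mathcal X .$$

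For an i.i.d. stored sample $\tilde\xi_1,\dots,\tilde\xi_L$, we write

$$\hat G(x)=\frac1L\sum_{\ell=1}^LG(x,\tilde\xi_\ell),\qquad g(x)=\mathbb E G(x,\xi).$$

Each $G(\cdot,\xi)$ is convex and lower semicontinuous, so it is continuous along segments and on the relative interior. Suprema of $\pm(\hat G-g)$ can therefore be taken over a fixed countable set, and are measurable.

**Assumption 1.** For some $p\ge2$, we have $\mathbb E|G'(x,\xi)|^p\le M^p$ for every $x\in\mathcal X$, and $\operatorname{Var}G(x_1,\xi)\le\sigma^2$.

For $p=2$, the subgradient bound is Assumption 1 of [3]. The condition we remove is Assumption 3 of [3], which reads as follows.

**Assumption 2 (Lipschitz envelope).** For all $x,y\in\mathcal X$, $|G(x,\xi)-G(y,\xi)|\le\phi(\xi)|x-y|$, where $\mathbb E\phi^2<\infty$.

We use MCSA with the Euclidean proximal function, a constant step size $\gamma$ and a constant tolerance $\eta$.

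> **Algorithm 1 (MCSA [3]).** Form $\hat G_1,\dots,\hat G_m$ from stored samples of size $L$. For $t=1,\dots,N$:
>
> 1. Draw fresh samples $\xi_{0,t},\dots,\xi_{m,t}$.
> 2. If $\hat G_j(x_t)\le\eta$ for all $j$, add $t$ to $\mathcal B$ and set $h_t=F'(x_t,\xi_{0,t})$.
> 3. Otherwise, choose $j$ at random with $\hat G_j(x_t)>\eta$ and set $h_t=G_j'(x_t,\xi_{j,t})$.
> 4. Let $x_{t+1}$ be the projection of $x_t-\gamma h_t$ onto $\mathcal X$.
>
> Return $\hat x=|\mathcal B|^{-1}\sum_{t\in\mathcal B}x_t$.

In [3], $L$ is proportional to $N$ and, after rescaling the constants, $\gamma=K_1/\sqrt N$ and $\eta=K_2/\sqrt N$.

Our guarantees are in probability, while those of [3] are stated in expectation. The reason is that $\hat x$ need not exist. If $G(x,\xi)=\xi$ is standard normal and $L=N$, then $\mathcal B$ is empty with probability $P(\xi>K_2)$ for every $N$. We do not use the convergence theorems of [3].

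## 3 Convergence Analysis

**Proof Overview:** A convex function attains its maximum over a polytope at a vertex. A convex body can be approximated to accuracy $t$ using $O(t^{-(n-1)/2})$ vertices (Lemma 1), whereas a $t$-net needs order $t^{-n}$ points. We chain along such polytopes to control the oscillation of $G$ on each small convex cell (Lemma 2). This gives the same order of bracketing numbers as a Lipschitz envelope, and hence Theorem 1. Lemma 3 gives a truncated estimator for higher dimensions. Theorem 2 applies both bounds to MCSA.

### 3.1 Supporting Results

We write $c$, $c_n$ and $c_{n,p}$ for constants that depend only on their subscripts.

**Polytope Approximation:** The first lemma is due to Dudley [5] and to Bronshtein and Ivanov [4].

**Lemma 1.** Let $Y\subset\mathbb R^n$ be compact and convex with diameter $d$, and let $0<t\le1$. There is a set $V\subset Y$ with $|V|\le c_nt^{-(n-1)/2}$ such that every point of $Y$ is within $td$ of $\operatorname{conv}V$.

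**Local Oscillation:** The next lemma takes the place of Assumption 2.

**Lemma 2.** Let Assumption 1 hold with $n<2p+1$. Let $Y\subset\mathcal X$ be compact and convex with diameter $d$, and let $x_0\in Y$. There is a random variable $\Phi_Y$ such that

$$\sup_{x\in Y}|G(x,\xi)-G(x_0,\xi)|\le d\,\Phi_Y(\xi),\qquad \|\Phi_Y\|_p\le c_{n,p}M .$$

Lemma 2 does not imply Assumption 2. On the unit ball with $n\ge2$, take $G=H(\langle v,x\rangle-1+H^{-4})_+$, where $v$ is uniform on the sphere and $H\ge1$ is independent with $\mathbb EH^2=\infty$. Given $H$, a fixed point lies in the active cap with probability $O(H^{-2})$. So Assumption 1 holds with $p=2$, although the Lipschitz constant is $H$.

**Lipschitz Minorants:** Put $\lambda=M\sqrt{L/n}$ and

$$G^\lambda(x,\xi)=\inf_{y\in\mathcal X}\{G(y,\xi)+\lambda|x-y|\}.$$

This is the Pasch–Hausdorff regularization, which has been used to enforce Lipschitz bounds in private optimization [2]. Let $\hat G^\lambda$ be its average over the stored sample.

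**Lemma 3.** Under Assumption 1, in every dimension,

$$\mathbb E\sup_{\mathcal X}|\hat G^\lambda-g|\le\frac{\sigma+c\sqrt n\,MD}{\sqrt L}.$$

Since $\hat G\ge\hat G^\lambda$, the same bound holds for $\mathbb E\sup_{\mathcal X}(g-\hat G)$.

### 3.2 Main Results

**Theorem 1.** Let Assumption 1 hold with $n<2p+1$. Then $\{G(x,\cdot):x\in\mathcal X\}$ is a Donsker class, and for every $L$,

$$\mathbb E\sup_{\mathcal X}|\hat G-g|\le\frac{\sigma+c_{n,p}MD}{\sqrt L}.$$

In particular, second moments suffice when $n\le4$.

*Proof.* Let $N_{[\,]}(\epsilon)$ denote the $L_2$ bracketing number of a function class. We use two standard facts. A class with $\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$ is Donsker [15, Theorem 2.5.6]. If the class has envelope $\Psi$, the expected supremum of its $\sqrt L$-normalized empirical process is at most

$$c\int_0^{\|\Psi\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$$

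by [15, Theorem 2.14.2].

For $0<r\le D$, take an $r$-net of $\mathcal X$ with at most $(3D/r)^n$ points. For each net point $x_0$, let $Y$ be the intersection of $\mathcal X$ with the closed ball of radius $r$ around $x_0$. This set is convex and has diameter at most $2r$. By Lemma 2, the bracket $G(x_0,\cdot)\pm2r\Phi_Y$ contains $G(x,\cdot)$ for all $x\in Y$. Hence

$$N_{[\,]}(4c_{n,p}Mr)\le(3D/r)^n .$$

Lemma 2 with $Y=\mathcal X$ also shows that a single bracket of finite size covers the class. This proves the Donsker property.

The class $\{G(x,\cdot)-G(x_1,\cdot)\}$ has the same bracketing numbers and the envelope $D\Phi_{\mathcal X}$. Its entropy integral is therefore at most $c_{n,p}MD$, after enlarging the constant. Finally, $\mathbb E|\hat G(x_1)-g(x_1)|\le\sigma/\sqrt L$. ∎

**Theorem 2.** Suppose that (1) is feasible, with solution $x^*$, and that $F,G_1,\dots,G_m$ satisfy Assumption 1. Let $\gamma=D/(M\sqrt N)$. Consider either of two cases:

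- (a) $n<2p+1$, Algorithm 1 is unchanged, and $C=c_{n,p}$;
- (b) $n$ is arbitrary, the tests use $\hat G_j^\lambda$ in place of $\hat G_j$, and $C=c\sqrt n$.

Then, with probability at least

$$1-\frac{4MD}{\eta\sqrt N}-\frac{2m(\sigma+CMD)}{\eta\sqrt L},$$

we have $\mathcal B\ne\emptyset$, $f(\hat x)-f(x^*)\le\eta/2$ and $\max_jg_j(\hat x)\le3\eta/2$.

When $L$ is proportional to $N$ and $\eta=K_2/\sqrt N$, the failure probability is thus $O(1/K_2)$, uniformly over problems with the given parameters.

*Proof.* Let $\Delta$ be the largest uniform error of the $m$ constraint estimates. By Theorem 1 or Lemma 3, $\mathbb E\Delta\le m(\sigma+CMD)/\sqrt L$.

The rest is the usual switching argument [7]. Let $\bar h_t$ be the mean of $h_t$ given the stored samples, the past and the index selected at step $t$. It is a subgradient of $f$ or of the selected $g_j$ at $x_t$. Since projection is nonexpansive,

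$$\sum_{t=1}^N\langle\bar h_t,x_t-x^*\rangle\le W:=\frac{D^2}{2\gamma}+\frac\gamma2\sum_{t=1}^N|h_t|^2+\Big|\sum_{t=1}^N\langle\bar h_t-h_t,x_t-x^*\rangle\Big| .$$

The last sum is a martingale with second moment at most $NM^2D^2$. Hence $\mathbb EW\le2MD\sqrt N$. By Markov's inequality, the event $\{\Delta\le\eta/2,\ W<N\eta/2\}$ has at least the stated probability.

On this event, for $t\notin\mathcal B$, the selected constraint satisfies $g_j(x_t)-g_j(x^*)\ge\eta/2$. Therefore

$$\sum_{t\in\mathcal B}\big(f(x_t)-f(x^*)\big)\le W-(N-|\mathcal B|)\frac\eta2<|\mathcal B|\frac\eta2 .$$

The strict inequality forces $\mathcal B\neq\emptyset$, and convexity gives the bound on $f(\hat x)$. For $t\in\mathcal B$ we have $g_j(x_t)\le\eta+\Delta$, so convexity also gives the bound on $g_j(\hat x)$. ∎

## 4 Counterexamples

In this section $\mathcal X$ is the closed unit ball. Our examples use convex functions that vanish outside small spherical caps, as in [6].

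A cap of depth $t$ has measure of order $t^{(n-1)/2}$, and a linear function of height one on it has slope $1/t$. The $p$-th moment of its gradient is thus of order $t^{(n-1)/2-p}$, which does not vanish at the critical dimension. To include that dimension, we adapt the logarithmic cutoff from the theory of critical Sobolev embeddings.

**Lemma 4.** Let $p>1$. Let $v$ be a random unit vector such that

$$P(1-\langle v,x\rangle\le t)\le C_0t^p\qquad\text{for all }x\in\mathcal X,\ t>0. \tag{2}$$

For all $\tau,\alpha>0$ there is a convex, nonincreasing $C^1$ function $s:\mathbb R\to[0,\infty)$, depending only on $p,C_0,\tau,\alpha$, with

$$s(0)=1,\qquad s=0\text{ on }[\tau,\infty),\qquad \sup_{x\in\mathcal X}\mathbb E|s'(1-\langle v,x\rangle)|^p\le\alpha^p .$$

For $|v|=1$ and $x\in\mathcal X$ we will use

$$\tfrac12|v-x|^2\le1-\langle v,x\rangle\le|v-x|. \tag{3}$$

The first inequality shows that the uniform distribution on the sphere satisfies (2) whenever $n\ge2p+1$.

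### 4.1 Failure of Uniform Convergence

**Theorem 3.** Let $p\ge2$, $n\ge2p+1$ and $x_1=0$. Each of the following occurs for some $G$ that satisfies Assumption 1 with $M=1$ and $\sigma=0$.

- (a) Almost surely, $\sup_{\mathcal X}(\hat G-g)\to\infty$ as $L\to\infty$.
- (b) Given any sequence $\rho_L\to0$, we have $0\le G\le1$ and, almost surely, $\sup_{\mathcal X}(\hat G-g)\ge\max\{\rho_L,L^{-1/4}\}$ for all large $L$.

In both cases the distribution does not depend on $L$, and the class is not Donsker.

*Proof.* (a) Let $v$ be uniform on the sphere. Let $H$ be an independent positive integer with $P(H\ge k)=k^{-1/2}$. Take $s_k$ from Lemma 4 with $\tau=1$ and $\alpha=1/k$, and set

$$G(x,\xi)=H\,s_H(1-\langle v,x\rangle).$$

Conditioning on $H$ verifies Assumption 1. Since $G(0,\xi)=0$, we have $0\le g\le1$.

Evaluating at the sampled directions gives $\sup\hat G\ge\max_{\ell\le L}H_\ell/L$. Moreover,

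$$P\Big(\max_{\ell\le L}H_\ell<L^{3/2}\Big)\le e^{-L^{1/4}/2}.$$

By the Borel–Cantelli lemma, $\sup(\hat G-g)\ge\sqrt L-1$ for all large $L$.

(b) A bounded observation changes the average by at most $1/L$, so we make many observations peak at the same point.

Set $r_0=1$. Given $r_{k-1}$, choose a finite $r_{k-1}$-net $\Theta_k$ of the sphere. Take $s_k$ from Lemma 4 with $\tau=1$ and $\alpha^p=8^{-p}/|\Theta_k|$. Then choose $0<r_k\le r_{k-1}/2$ with $s_k(2r_k)\ge1/2$.

Let $\xi=(k,U)$, where $U$ is a uniformly random orthogonal matrix and $k$ is an independent index with a law $\pi$ specified below. Define

$$G(x,\xi)=\max_{v\in U\Theta_k}s_k(1-\langle v,x\rangle)\in[0,1],$$

and let $G'$ be the gradient of an active term. Bounding the maximum by a sum gives $\mathbb E[|G'(x,\xi)|^p\mid k]\le8^{-p}$. Since $G(0,\xi)=0$, we also have $\mathbb E[G(x,\xi)\mid k]\le1/8$.

Consider observations $(k_i,U_i)$ with $k_1<\dots<k_J$. Pick $v_1\in U_1\Theta_{k_1}$. Successively pick $v_{i+1}\in U_{i+1}\Theta_{k_{i+1}}$ within $r_{k_{i+1}-1}\le r_{k_i}$ of $v_i$. Then $|v_J-v_i|\le2r_{k_i}$ for every $i$. By (3), all $J$ sampled functions are at least $1/2$ at $v_J$.

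We now choose $\pi$. Let $d_\ell$ decrease strictly to zero, with $d_1=1$ and $d_L\ge16\max\{\rho_L,L^{-1/4}\}$ for large $L$. For each $\ell\ge1$, allot $\ell$ new indices, each of probability $(d_\ell-d_{\ell+1})/\ell$.

Let $\mathcal K_L$ be the set of indices allotted to values $\ell\ge L$. It has mass $d_L$, and each of its atoms has mass at most $1/L$. The number $J$ of distinct indices from $\mathcal K_L$ in the sample therefore satisfies

$$\mathbb EJ\ge\sum_{k\in\mathcal K_L}(1-e^{-L\pi_k})\ge Ld_L/2 .$$

Write $G=G^\sharp+G^\flat$, where $G^\sharp=G\,\mathbf 1\{k\in\mathcal K_L\}$. We have shown that $\sup\hat G^\sharp\ge J/(2L)$ and $g^\sharp\le d_L/8$. The function $G^\flat$ satisfies Assumption 1, so the one-sided bound of Lemma 3 applies to it. Thus

$$\mathbb E\sup(\hat G-g)\ge\frac{d_L}4-\frac{d_L}8-\mathbb E\sup(g^\flat-\hat G^\flat)\ge\frac{d_L}8-2c\sqrt{\frac nL}.$$

For large $L$, the right side is at least $3d_L/32$.

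Replacing one observation changes the supremum by at most $1/L$. By McDiarmid's inequality, the supremum is below $d_L/16$ with probability at most $\exp(-2L(d_L/32)^2)\le e^{-\sqrt L/2}$. The Borel–Cantelli lemma finishes the proof. ∎

### 4.2 Failure of MCSA

Theorem 3 shows that $\hat G$ can be too large somewhere, but the algorithm might never visit such a point. We now build a constraint whose stored sample steers MCSA to one. Steering a gradient method toward a sample-dependent point is an idea from high-dimensional lower bounds [1, 12]. Here the dimension is fixed, and the stored sample acts only through the feasibility tests.

**Theorem 4.** Fix $n\ge5$, $K_1,K_2>0$ and $R\ge1$. Let $\gamma=K_1/\sqrt N$, $\eta=K_2/\sqrt N$ and $1/R\le L/N\le R$. For all large $N$ there are a starting point and a feasible problem (1) on the unit ball with the following properties.

1. The objective is deterministic and $1$-Lipschitz, and $m=1$.
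2. Assumption 1 holds with $p=2$, $M=3$ and $\sigma=1$.
3. With probability at least $1/3$, every convex combination $x$ of the iterates of Algorithm 1 satisfies $f(x)\ge f(x^*)+1/40$.

We may take $n=5$, since the functions can ignore further coordinates. Write $x=(y,z)\in\mathbb R^4\times\mathbb R$ and $w_i=y_i-2/5$. Set

$$\varepsilon=\tfrac1{10},\qquad T=\tfrac1{100},\qquad \kappa=\tfrac{\varepsilon T}{20},\qquad \beta_i=i(10-i)T .$$

The starting point $x_1$ has $z=0$ and $w_i=-\varepsilon T(i-\frac12)$. The objective is

$$f(x)=\frac1{10}\Big(\sum_{i=1}^4|z+\varepsilon w_i-\beta_i|-5z\Big),$$

which is $1$-Lipschitz. In its subgradient we use $\operatorname{sign}(0)=1$.

Given $\theta\in(-\kappa,\kappa)^4$ and $0<\delta\le\varepsilon\gamma/10$, define a deterministic *reference run* from $x_1$, without projections:

- If $w_i>\theta_i$ for some $i$, the point is *rejected*, and we subtract $\delta$ from the first such $w_i$.
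- Otherwise the point is *accepted*, and we take the step $-\gamma f'(x)$.

The objective pushes each coordinate $w_i$ in turn against the wall $w_i=\theta_i$, and then pulls it away. The run thereby records all four components of $\theta$ in the point where it meets the sphere.

**Lemma 5.** There is a continuous map $\theta\mapsto v(\theta)$ into the unit sphere, independent of $\gamma$ and $\delta$, whose last coordinate is below $3/4$ and which satisfies

$$|v(\theta)-v(\tilde\theta)|\ge\tfrac14|\theta-\tilde\theta|_\infty. \tag{4}$$

For all small $\gamma$, uniformly in $\theta$ and $\delta$, the part of the reference run before it first leaves the ball has these properties.

- (i) All points have $y\ge0$ and $z\le3/4$. Those with $z\le1/2$ have norm at most $0.97$.
- (ii) At each point, at most one $w_i$ exceeds $-2\kappa$. None does when $z\ge1/2$.
- (iii) At most $1/\delta$ points are rejected.
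- (iv) The last point is within $O(\gamma)$ of $v(\theta)$.

*Proof of Theorem 4.*

**The constraint.** Put

$$A=\max\{K_2\sqrt R/\kappa,\ 50\sqrt R/K_1\},\qquad b=1/\sqrt L,\qquad a=Ab .$$

Let $\xi=(\chi,u)$, where $\chi$ is Bernoulli with mean $1/L$ and $u$ is independent and uniform on $(-\kappa,\kappa)^4$. Set $\theta=u/(A+1)$ and $v=v(\theta)$.

By (3) and (4), the values of $\theta$ with $1-\langle v(\theta),x\rangle\le t$ form a set of $\ell_\infty$-diameter at most $8\sqrt{2t}$. So (2) holds with $p=2$ and a constant $C_0$ that depends only on $A$.

Choose $\tau\le1/100$ with $RC_0\tau^2\le1/50$. Take $s$ from Lemma 4 with this $\tau$ and $\alpha=1/(2(A+1)\kappa)$. The function $s$ does not depend on $N$. Define

$$q_u(x)=\max\{-\kappa,\ w_1-u_1,\dots,w_4-u_4\},$$

$$G(x,\xi)=\eta+a\,q_0(x)+\chi\sqrt L\,\Big[q_u(x)+2(A+1)\kappa\,s(1-\langle v,x\rangle)\Big].$$

This function is convex in $x$. Since $\mathbb E[\chi L]=1$, we have $\|G'(x,\xi)\|_2\le a+2\le3$ for large $N$. At $x_1$ the bracket equals $-\kappa$, so $\operatorname{Var}G(x_1,\xi)\le\kappa^2$.

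At the unit vector $e_5$ the bracket also equals $-\kappa$. Hence $g(e_5)=\eta-(A+1)b\kappa\le0$, and the problem is feasible.

**Steering.** With probability $(1-1/L)^{L-1}\ge1/e$, exactly one stored observation has $\chi=1$. Condition on such a stored sample, and let $u,\theta,v$ belong to that observation. Then

$$\hat G(x)-\eta=a\,q_0(x)+b\,q_u(x)+2(a+b)\kappa\,s(1-\langle v,x\rangle). \tag{5}$$

We compare MCSA with the reference run for this $\theta$ and $\delta=\gamma a$. The requirement $\delta\le\varepsilon\gamma/10$ holds for large $N$.

Consider a point of the run with $z\le1/2$. By (i), the last term of (5) vanishes. Let $w_i$ be the largest of the four coordinates. By (ii),

$$\hat G(x)-\eta=a\max\{-\kappa,w_i\}+b\max\{-\kappa,w_i-u_i\}.$$

This is nondecreasing in $w_i$, and it equals $(a+b)(w_i-\theta_i)$ near $w_i=\theta_i$. So the test of MCSA fails exactly at the rejected points.

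At a rejected point, a fresh observation with $\chi=0$ gives the subgradient $ae_i$, and MCSA takes the reference step. By (iii), the probability of a fresh $\chi=1$ at some rejected point is at most

$$\frac1{\delta L}=\frac{\sqrt{N/L}}{K_1A}\le\frac1{50}.$$

**Trapping.** At points of the run with $z\ge1/2$, property (ii) shows that every function $q_{u'}$, $u'\in(-\kappa,\kappa)^4$, is locally equal to $-\kappa$. There (5) becomes

$$\hat G(x)-\eta=(a+b)\kappa\,\big(2s(1-\langle v,x\rangle)-1\big).$$

MCSA therefore follows the reference run until the first point $\bar x$ at which $s(1-\langle v,\bar x\rangle)>1/2$. Since $s$ is continuous and $s(0)=1$, (3) and (iv) show that, for large $N$, this happens before the run leaves the ball. No projection is active up to that point.

The point $\bar x$ is determined by the stored sample, and the test fails there. A fresh subgradient at $\bar x$ is zero unless the fresh observation has $\chi=1$ and its direction $v'$ satisfies $1-\langle v',\bar x\rangle<\tau$. By (2), the probability that any of the $N$ fresh observations does this is at most $NC_0\tau^2/L\le1/50$. Otherwise MCSA never leaves $\bar x$.

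**The gap.** With probability at least $0.96/e>1/3$, all iterates therefore lie on the reference run. By (i), they lie in the convex set $\{y\ge0,\ z\le3/4\}$.

Removing the absolute values from $f$ gives an affine minorant that is exact at $e_5$. On this set we obtain

$$f(x)-f(e_5)\ge\frac1{10}\Big(1-z+\varepsilon\sum_iy_i\Big)\ge\frac1{40}.$$

Since $e_5$ is feasible, $f(x^*)\le f(e_5)$. ∎

## 5 Discussion

Theorems 1 and 3 determine, for every $n$ and $p\ge2$, whether the Lipschitz envelope can be removed from the uniform convergence lemma of [3] on all domains. Theorems 2 and 4 give the same threshold for Euclidean MCSA under second moments. Theorem 4 covers every convex combination of the iterates, so a burn-in period or different averaging weights cannot help.

The obstruction lies at curved boundaries. If Assumption 1 holds on an open convex set containing $\mathcal X$, then the values at the vertices of a surrounding polytope, together with one subgradient, already give a Lipschitz envelope. If $\mathcal X$ is a polytope, as in the experiments of [3], its intersections with cubes have boundedly many vertices. Using these as cells proves Theorem 1 in every dimension, with a constant that depends on $\mathcal X$.

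The instance in Theorem 4 depends on $N$, $L$ and the tuning constants. It satisfies Assumption 2, with an envelope whose norm depends on $K_1,K_2,R$. The theorem shows that this norm cannot be removed from the choice of tuning constants. The instance has no Slater margin bounded away from zero, and [3] assumes none.

Two questions remain: the optimal values of $c_{n,p}$, and the critical moment for an individual convex body that is neither a ball nor a polytope.

## 6 Supplementary Material

### 6.1 Proof of Lemma 1

We include the classical argument. The case $d=0$ is trivial, so assume $d=1$ and $0\in Y$. Take a $\sqrt t$-net of the sphere of radius $2$ with at most $c_nt^{-(n-1)/2}$ points. Let $V$ be its projection onto $Y$.

Fix a unit vector $u$, and let $x$ maximize $\langle u,\cdot\rangle$ on $Y$. Let $x'=x+\mu u$ lie on that sphere, with $\mu\ge1$. Choose a net point $y'$ within $\sqrt t$ of $x'$, and let $y\in V$ be its projection. Since $\langle y'-y,x-y\rangle\le0$,

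$$\mu\langle u,x-y\rangle\le\langle x'-y',x-y\rangle-|x-y|^2\le t/4 .$$

The support functions of $Y$ and $\operatorname{conv}V$ thus differ by at most $t$ on unit vectors, which proves the claim. ∎

### 6.2 Proof of Lemma 2

Let $V_0=\{x_0\}$. For $k\ge1$, let $V_k$ be given by Lemma 1 with $t=2^{-k}$. These sets are deterministic. Suppress $\xi$, and put

$$\Gamma_k=\max_{v\in V_k}G(v),\qquad\Lambda_k=\max_{v\in V_k}|G'(v)| .$$

Bounding the maximum of the $p$-th powers by their sum gives

$$\|\Lambda_k\|_p\le M|V_k|^{1/p}\le c_{n,p}M\,2^{k(n-1)/(2p)} .$$

For each $v\in V_{k+1}$ there is $y\in\operatorname{conv}V_k$ with $|v-y|\le2^{-k}d$. By the subgradient inequality and convexity,

$$G(v)\le G(y)+\langle G'(v),v-y\rangle\le\Gamma_k+2^{-k}d\,\Lambda_{k+1}.$$

Hence $\sup_k\Gamma_k\le G(x_0)+d\sum_{k\ge0}2^{-k}\Lambda_{k+1}$.

Every $x\in Y$ is a limit of points $y_k\in\operatorname{conv}V_k$, and $G(x)\le\Gamma_k+|G'(x)|\,|x-y_k|$. So $G(x)\le\sup_k\Gamma_k$. In the other direction, $G(x)\ge G(x_0)-d\Lambda_0$. We may therefore take

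$$\Phi_Y=\Lambda_0+\sum_{k\ge0}2^{-k}\Lambda_{k+1}.$$

Since $(n-1)/(2p)<1$, the series converges geometrically in $L_p$, and $\|\Phi_Y\|_p\le c_{n,p}M$. ∎

### 6.3 Proof of Lemma 3

Suppress $\xi$. The subgradient inequality at $x$ gives

$$0\le G(x)-G^\lambda(x)\le D(|G'(x)|-\lambda)_+\le\frac{D|G'(x)|^2}{4\lambda}. \tag{6}$$

The bias of $\hat G^\lambda$ is therefore at most $\frac14MD\sqrt{n/L}$ at every point. The middle bound in (6) also shows that $G^\lambda(x_1)$ has standard deviation at most $\sigma+MD$.

The function $G^\lambda$ is $\lambda$-Lipschitz. If $|G'(x)|\le\lambda$, the affine minorant of $G$ at $x$ is $\lambda$-Lipschitz, so it lies below $G^\lambda$ and agrees with it at $x$. Consequently,

$$|G^\lambda(x)-G^\lambda(y)|\le\min\big\{\lambda,\ \max(|G'(x)|,|G'(y)|)\big\}\,|x-y| .$$

These increments are bounded by $\lambda|x-y|$ and have variance at most $2M^2|x-y|^2$.

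Take $2^{-k}D$-nets $S_k$ of $\mathcal X$, with $S_0=\{x_1\}$ and $|S_k|\le(3\cdot2^k)^n$. Link each point of $S_k$ to a nearest point of $S_{k-1}$.

Bernstein's maximal inequality [15, Lemmas 2.2.9–2.2.10] concerns $J$ centered sample means whose summands are bounded by $B$ and have variance at most $V$. It bounds their expected absolute maximum by

$$c\Big(\sqrt{V\log(2J)/L}+B\log(2J)/L\Big).$$

The links at level $k\ge1$ thus contribute at most

$$c\,2^{-k}D\Big(M\sqrt{\frac{nk}L}+\frac{\lambda nk}L\Big)\le2c\,k2^{-k}MD\sqrt{\frac nL}.$$

The centered process is Lipschitz, so the chain converges. Summing over $k$, and adding the bias and the deviation at $x_1$, proves the lemma. ∎

### 6.4 Proof of Lemma 4

For $0<t_0<\tau$, put $Z=\log(\tau/t_0)$ and

$$s(t)=\frac1Z\int_t^\infty\Big(\frac1{\max\{r,t_0\}}-\frac1\tau\Big)_+dr .$$

The integrand is continuous, nonnegative and nonincreasing. It vanishes for $r\ge\tau$, and its integral over $[0,\infty)$ is $Z$. This gives all the stated properties except the moment bound.

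Let $Q=Z|s'(1-\langle v,x\rangle)|$. Then $Q\le1/t_0-1/\tau$, and (2) gives $P(Q>r)\le C_0(r+1/\tau)^{-p}$. Hence

$$\mathbb EQ^p\le C_0p\int_0^{1/t_0-1/\tau}\frac{r^{p-1}}{(r+1/\tau)^p}\,dr\le C_0p\int_0^{1/t_0-1/\tau}\frac{dr}{r+1/\tau}=C_0pZ .$$

The required moment is at most $C_0pZ^{1-p}$, which tends to zero as $t_0\to0$. ∎

### 6.5 Proof of Lemma 5

Put $\nu=\gamma/10$, and assign the times $0,\nu,2\nu,\dots$ to the accepted points. All $O(\nu)$ terms below are uniform in $\theta$ and $\delta$.

**Turning times.** Say that coordinate $i$ has *turned* when $z+\varepsilon w_i\ge\beta_i$. If $k$ coordinates have turned, an objective step adds $(9-2k)\nu$ to $z$. It subtracts $\varepsilon\nu$ from each turned $w_i$ and adds $\varepsilon\nu$ to each of the others.

If a coordinate crosses its wall, the subsequent rejections return it to $(\theta_i-\delta,\theta_i]$. Since $\delta\le\varepsilon\nu$, each $w_i$ changes by at most $\varepsilon\nu$ between consecutive accepted points. Every rejected point is within $O(\nu)$ of the preceding accepted point.

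It follows that $z+\varepsilon w_i$ increases strictly along the accepted points. So coordinate $i$ turns once, at some time $t_i$, and

$$w_i(t)=\begin{cases}\min\{\varepsilon t-\varepsilon T(i-\tfrac12),\ \theta_i\}+O(\nu),&t\le t_i,\\ w_i(t_i)-\varepsilon(t-t_i),&t\ge t_i.\end{cases} \tag{7}$$

In particular $|w_i(t_i)|\le4\varepsilon T$, so $|z(t_i)-\beta_i|\le4\varepsilon^2T+O(\nu)$.

Set $t_0=\beta_0=0$. Since $\beta_i-\beta_{i-1}=(11-2i)T\ge3T$, the coordinates turn in order, and

$$(11-2i)(t_i-t_{i-1})=z(t_i)-z(t_{i-1}). \tag{8}$$

Therefore, for small $\nu$,

$$|t_i-iT|\le8\varepsilon^2T\big(\tfrac19+\tfrac17+\tfrac15+\tfrac13\big)+O(\nu)\le T/10 .$$

At time $t_i$, the first term of the minimum in (7) is thus at least $0.4\varepsilon T>\theta_i$. Hence

$$w_i(t_i)=\theta_i+O(\nu),\qquad z(t_i)=\beta_i-\varepsilon\theta_i+O(\nu). \tag{9}$$

**Properties (ii) and (iii).** By (7) and (9), $w_i$ can exceed $-2\kappa=-\varepsilon T/10$ only at times between $(i-0.6)T-O(\nu)$ and $(i+0.25)T+O(\nu)$. These four intervals are disjoint. At the end of the last one, $z\le9\cdot4.25T+O(\nu)<1/2$. This proves (ii).

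The total amount subtracted from $w_i$ by rejections is $w_i(0)+\varepsilon t_i-w_i(t_i)\le\varepsilon T$. There are thus at most $4\varepsilon T/\delta\le1/\delta$ rejections, which is (iii).

**The landing point.** After time $t_4$, the run moves along a line with direction $(-\varepsilon,-\varepsilon,-\varepsilon,-\varepsilon,1)$. On this line $w_i+\varepsilon z$ is constant. By (7), (8) and (9), it equals $I_i(\theta)+O(\nu)$, where

$$I_i(\theta)=\frac{20+i}{1000}+\theta_i+\varepsilon^2\Big(\sum_{k=i+1}^4\frac{\theta_k-\theta_{k-1}}{11-2k}-\theta_4\Big).$$

The expression in parentheses is linear in $\theta$ and at most $3|\theta|_\infty$ in absolute value. Hence $0.02<I_i(\theta)<0.025$ and

$$|I(\theta)-I(\tilde\theta)|_\infty\ge\tfrac12|\theta-\tilde\theta|_\infty .$$

On the limiting line $y_i=2/5+I_i(\theta)-\varepsilon z$, the squared norm is below $0.82$ at $z=1/2$ and above $1.03$ at $z=3/4$. The squared norm is convex in $z$. So the line crosses the sphere exactly once in this range, and its derivative there is bounded away from zero.

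Let $v(\theta)$ be the crossing point. It is continuous in $\theta$, and the lower bound on the derivative gives (iv). Since $I_i(\theta)=v_i(\theta)-2/5+\varepsilon v_5(\theta)$, we have

$$|I(\theta)-I(\tilde\theta)|_\infty\le2|v(\theta)-v(\tilde\theta)| ,$$

which proves (4).

**Property (i).** By (7) and the description of the line, $0\le y_i\le0.41$ and $z\le3/4$ until the run leaves the ball. When $z\le1/2$, the squared norm is at most $4(0.41)^2+1/4<0.97^2$. ∎
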